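\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ree}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}

\title{\LARGE\bf Gain Loss in Projection-based Integrators\\ and the Price of Phase Lead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The switching filter of a filtered hybrid integrator-gain system (FHIGS) can add phase lead, and it can reduce the gain loss that one input tone inflicts on another. This paper asks how far a single filter can do both. We compute the response of FHIGS to a weak tone riding on a strong one, and show that it is a stable transfer function that equals the describing function at the strong tone's frequency. This restores Bode's gain-phase relation. Under mild regularity conditions, and unless some slower tone loses all of its in-phase gain, the phase advantage is at most a weighted integral of the attenuation of slower tones and the amplification of faster ones. The unfiltered element attains equality. We then determine the least gain loss for rational filters. If the lead tends to $\theta\in(0,\pi/2)$ at high frequency and no tone is inverted, the best worst-case fraction of its gain that a tone retains is $\cos\theta$. An explicit FHIGS with lead $\theta$ at every frequency approaches this value uniformly over all two-tone inputs, whatever their frequencies and amplitudes. For weak tones on a finite band, gain loss can be made arbitrarily small in exchange for amplification.
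\end{abstract}

\section{Introduction}
In linear loop shaping, the gain of a stable filter limits its phase lead \cite{Bode,Seron}. Nonlinear integrators are used to get around this limit. Examples are the Clegg integrator \cite{Clegg}, split-path filters \cite{Foster}, constant-gain lead-phase elements \cite{CgLp}, and hybrid integrator-gain systems (HIGS) \cite{Deenen,Hosseini}. At high frequency, the describing function (DF) of HIGS has the slope of an integrator and about $52$ degrees less lag.

HIGS also suffers from \emph{gain loss}: a fast input component causes frequent switching, which suppresses the response to a slow component \cite{Heertjes}. Chu, van den Eijnden, Heertjes and Heemels \cite{Chu} introduced filtered HIGS (FHIGS), in which the integrator and the projection receive differently filtered inputs. They obtain extra phase lead with a lead filter. In a separate example they mitigate gain loss with a notch filter tuned to the disturbing frequency. This raises a question:
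\begin{quote}
\emph{Can one FHIGS provide phase lead and be free of gain loss when the disturbing frequency is unknown? If not, what is the least loss for a given lead?}
\end{quote}

Our tools have classical origins. Two-sinusoid and incremental DFs are treated in \cite{Gelb}, and linear approximation under Gaussian inputs in \cite{Enqvist,Schoukens}. The closest idea we know comes from nonlinear optics, where dispersion relations are applied to a weak probe under a fixed pump \cite{Hutchings}. The remedies for gain loss in \cite{Heertjes,Chu} rely on filters that favour chosen frequencies, and are demonstrated on examples. To our knowledge, no gain-phase relation and no optimal gain-loss bound has been given for projection-based integrators.

The contributions of this paper, all for open-loop steady-state responses, are the following.
\begin{enumerate}[(i)]
\item We derive the weak-tone response of FHIGS for any sector, leakage and stable filters, at all non-degenerate frequencies (Theorem~\ref{th:weak}).
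\item We prove a gain-phase relation that bounds the phase advantage by gain loss plus noise amplification, provided slower tones keep some in-phase gain (Theorem~\ref{th:bode}). It is exact for HIGS, and it extends to homogeneous Lipschitz elements with exponentially fading memory.
\item We show that $\cos\theta$ is the optimal worst-case retained gain among non-inverting FHIGS with rational filters and high-frequency lead $\theta\in(0,\pi/2)$ (Theorem~\ref{th:cos}). For HIGS the retained gain is $0$, while the optimum for the same lead is $0.618$.
\item We show that, for weak tones on a prescribed finite band, gain loss can be made arbitrarily small while keeping any lead below $90$ degrees (Theorem~\ref{th:band}).
\end{enumerate}

Section~\ref{sec:model} fixes the model. Sections~\ref{sec:weak}--\ref{sec:band} treat the four contributions in order. Section~\ref{sec:ex} gives numerical values and Section~\ref{sec:con} concludes. The longer proofs are in the appendix.

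\section{Dynamics and two-tone gains of FHIGS}\label{sec:model}
In this section we rewrite FHIGS as a play operator and define gain loss.

\subsection{System description}
Let $F_1,F_2$ be real, rational, proper and stable. Let $\omega_h>0$, $\alpha\ge0$, $k_1<k_2$ and $\Delta=k_2-k_1$. For an input $e$ on $\ree$, let $v_i$ be the steady-state output of $F_i$. The FHIGS output $x$ lies in the interval with end points $k_1v_2$ and $k_2v_2$. It obeys
\begin{equation}\label{eq:lin}
\dot x=-\alpha x+\omega_hv_1,
\end{equation}
except that the projection pushes it inward at the end points \cite{Chu}. HIGS is the case $F_1=F_2=1$, $k_1=0$, $\alpha=0$. The unprojected element has transfer function
\[
L(s)=\omega_hF_1(s)/(s+\alpha).
\]

A locally Lipschitz function $y$ is a \emph{play} between barriers $l\le u$ if $l\le y\le u$, $y$ is nonincreasing on intervals where $y>l$, and $y$ is nondecreasing on intervals where $y<u$. For locally Lipschitz barriers there is a unique play with each admissible initial value \cite{KP}. If $w$ is any solution of \eqref{eq:lin}, the FHIGS dynamics state that $y=e^{\alpha t}(x-w)$ is a play between the smaller and the larger of $b_{k_1},b_{k_2}$, where
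\begin{equation}\label{eq:bar}
b_k=e^{\alpha t}(kv_2-w).
\end{equation}

\begin{lemma}\label{lem:comp}
Let $y,\tilde y$ be plays on $[t_0,t]$ with barriers $(l,u)$ and $(\tilde l,\tilde u)$. Suppose that the intervals $[l(s),u(s)]$, $s\in[t_0,t]$, have at most one common point. If $\tilde l\le l+d$ and $\tilde u\le u+d$ on $[t_0,t]$, then $\tilde y(t)\le y(t)+d$. If corresponding barriers differ by at most $d$, then $|\tilde y(t)-y(t)|\le d$.
\end{lemma}
\begin{proof}
Where $\tilde y>y+d$, we have $\tilde y>\tilde l$ and $y<u$, so $\tilde y$ is nonincreasing and $y$ is nondecreasing. If this inequality holds at $t$, it therefore holds on $[t_0,t]$, and
\[
l(s)\le y(s)\le y(t)<\tilde y(t)-d\le\tilde y(s)-d\le u(s)
\]
for all $s$ there. This contradicts the hypothesis. The second claim follows by also changing signs.
\end{proof}

The hypothesis holds whenever $v_2$ vanishes somewhere in $[t_0,t]$. For a finite sum of tones, $v_2$ has zeros arbitrarily far in the past. Hence there is exactly one response on $\ree$, and it is the one we use.

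\subsection{Two-tone gains}
Let $\psi,\chi$ be independent uniform phases and
\[
e(t)=\sin(\omega t+\psi)+\varepsilon\sin(\nu t+\chi),\qquad\omega,\nu>0.
\]
The DF is $D(\omega)=2j\E[x(0)e^{-j\psi}]$, evaluated at $\varepsilon=0$. For $\varepsilon>0$, the gain of the tone $\nu$ in the presence of the tone $\omega$ is the two-sinusoid DF \cite{Gelb}
\[
N(\omega,\nu,\varepsilon)=\frac{2j}{\varepsilon}\,\E\big[x(0)e^{-j\chi}\big].
\]
Since FHIGS is homogeneous, $\varepsilon\in(0,\infty)$ covers all pairs of amplitudes. A linear filter has $N=D(\nu)$. We call $|N|/|D(\nu)|$ the \emph{retained gain}, and speak of gain loss when it is below one.

\section{Response to a weak tone}\label{sec:weak}
In this section we compute the limit of $N$ as $\varepsilon\downarrow0$. Call $\omega$ \emph{regular} if $F_2(j\omega)\ne0$ and
\[
g:=L(j\omega)/F_2(j\omega)\notin\{k_1,k_2\}.
\]
All but finitely many frequencies are regular, unless $F_2\equiv0$ or $L\equiv k_iF_2$. In those cases the element is linear.

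\subsection{Sinusoidal response}
Take one tone at a regular frequency and put $a=\alpha/\omega$. Normalize time and amplitude so that $v_2=\sin t$ and $w=\im(ge^{jt})$. Then
\begin{equation}\label{eq:bdot}
\dot b_k(t)=e^{at}\im\big((k-g)(j+a)e^{jt}\big).
\end{equation}
The barriers coincide at $0$ and $\pi$, and $b_{k_1}<b_{k_2}$ in between. Each has exactly one critical point in $[0,\pi)$, which is nondegenerate, and $\dot b_{k_2}(0)-\dot b_{k_1}(0)=\Delta$. There are three exclusive cases.
\begin{enumerate}[(A)]
\item $b_{k_1}$ increases just after $0$. Put $\kappa=k_1$, and let $\sigma\in(0,\pi]$ be the first positive zero of $\dot b_\kappa$.
\item $b_{k_2}$ decreases just after $0$. Put $\kappa=k_2$, and define $\sigma$ in the same way.
\item Otherwise, put $\sigma=0$ and $\kappa=\im(g(j+a))\in[k_1,k_2]$.
\end{enumerate}
In each case $\dot b_\kappa(\sigma)=0$. The play follows $b_\kappa$ on $[0,\sigma]$. It then stays constant until it meets a barrier $b_{\kappa'}$ at a time $\tau\le\pi$. (If $\sigma=\pi$, put $\tau=\pi$. If $\tau=\pi$, either barrier may be chosen.) If $\tau<\pi$, that barrier has passed its critical point and moves strictly inward on $[\tau,\pi)$, so the play follows it. The next half-period is obtained by a change of sign.

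Put $\beta=\tau-\sigma$. Integrating \eqref{eq:bdot} and using $b_\kappa(\sigma)=b_{\kappa'}(\tau)$ gives
\begin{equation}\label{eq:beta}
|(g-\kappa)(j+a)|\int_0^\beta e^{a(t-\beta)}\sin t\,dt=|\kappa'-\kappa|\sin\tau.
\end{equation}

\subsection{The weak-tone transfer function}
Define
\[
\bar\kappa=\frac{\kappa\tau+\kappa'(\pi-\tau)}{\pi},\qquad q(z)=\frac1\pi\int_0^\beta(1-e^{-zt})\,dt.
\]
For $\lambda>0$, the number
\begin{equation}\label{eq:q}
\pi q(j\lambda)=\beta-\frac{\sin\beta\lambda}{\lambda}+j\,\frac{1-\cos\beta\lambda}{\lambda}
\end{equation}
lies in the closed first quadrant.

\begin{theorem}\label{th:weak}
Let $\omega$ be regular and put
\begin{equation}\label{eq:H}
H_\omega(s)=\bar\kappa F_2(s)+\big(L(s)-\kappa F_2(s)\big)\,q\Big(\frac{s+\alpha}{\omega}\Big).
\end{equation}
Then $H_\omega$ is real on the real axis, bounded on $\re s\ge0$, and holomorphic in a neighbourhood of that half-plane. For every $\nu>0$ we have $N(\omega,\nu,\varepsilon)\to H_\omega(j\nu)$ as $\varepsilon\downarrow0$. Moreover,
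\begin{equation}\label{eq:diag}
H_\omega(j\omega)=D(\omega).
\end{equation}
\end{theorem}

The proof is in the appendix. By \eqref{eq:diag}, the DF samples a different stable linear filter at each frequency. Each of these filters obeys Bode's relation, although the DF need not.

\section{A gain-phase relation}\label{sec:bode}
In this section we identify what is paid for the phase advantage. Bode's phase for a gain curve $m$ is
\[
\cB[m](\omega)=\frac{2\omega}{\pi}\int_0^\infty\frac{\log m(\nu)-\log m(\omega)}{\nu^2-\omega^2}\,d\nu.
\]

\begin{assumption}\label{as}
On $(0,\omega]$, $D$ has no zeros and has a continuous argument with $\limsup_{\nu\downarrow0}|\arg D(\nu)|<\pi/2$. The integral $\cB[|D|](\omega)$ converges absolutely.
\end{assumption}

The \emph{phase advantage} is $\Theta(\omega)=\arg D(\omega)-\cB[|D|](\omega)$. The ratio $R_\omega(\nu)=H_\omega(j\nu)/D(\nu)$ compares the gains of a weak tone with and without the strong tone. Put
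\begin{align*}
\Lambda_-(\omega)&=\frac{2\omega}{\pi}\int_0^\omega\frac{\log(1/|R_\omega(\nu)|)}{\omega^2-\nu^2}\,d\nu,\\
\Lambda_+(\omega)&=\frac{2\omega}{\pi}\int_\omega^\infty\frac{\log|R_\omega(\nu)|}{\nu^2-\omega^2}\,d\nu.
\end{align*}
Thus $\Lambda_-$ measures the gain loss of slower tones, and $\Lambda_+$ the amplification of faster ones.

\begin{theorem}\label{th:bode}
Let $\omega$ be regular and let Assumption~\ref{as} hold. If $\re R_\omega(\nu)>0$ for all $\nu\in(0,\omega)$, then
\begin{equation}\label{eq:law}
\Theta(\omega)\le\Lambda_-(\omega)+\Lambda_+(\omega).
\end{equation}
Equality holds if, in addition, $H_\omega$ is minimum-phase (outer) and $H_\omega(0)>0$. For HIGS, all these hypotheses hold at every $\omega>0$.
\end{theorem}

If the condition on $\re R_\omega$ fails, some slower tone has lost all of its in-phase gain. If it holds, a positive phase advantage forces slower tones to be attenuated or faster tones to be amplified.

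\begin{proof}
We use the inner-outer factorization $H_\omega=IO$, with $O>0$ on the positive real axis \cite[Ch.~II]{Garnett}. Since $H_\omega$ is real and holomorphic across the imaginary axis, $I$ is $\pm e^{-sT}$ times a real Blaschke product, with $T\ge0$, and both $I$ and $O$ extend across the axis. Thus $I(j\nu)=e^{-j\ell(\nu)}$, where $\ell$ is continuous and nondecreasing and $\ell(0)\in\{0,\pi\}$.

On $(0,\omega]$ we have $H_\omega(j\nu)\neq0$. There the boundary value of $\im\log O$ is $\phi(\nu):=\cB[|H_\omega(j\,\cdot)|](\nu)$, which is Bode's formula. If $O$ has a zero of order $n\ge0$ at the origin, then $\phi(0+)=n\pi/2$.

Both $\phi-\ell$ and $\arg D+\Arg R_\omega$ are continuous arguments of $H_\omega(j\nu)$ on $(0,\omega]$. So for some integer $i$,
\[
\phi-\ell-\arg D-\Arg R_\omega\equiv2\pi i.
\]
Near $\nu=0$ the left side exceeds $-2\pi$, since $|\Arg R_\omega|<\pi/2$. Hence $i\ge0$. By \eqref{eq:diag}, $R_\omega(\omega)=1$ and $\phi(\omega)-\cB[|D|](\omega)=\Lambda_-+\Lambda_+$. Therefore
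\[
\Theta(\omega)=\Lambda_-+\Lambda_+-\ell(\omega)-2\pi i,
\]
which gives \eqref{eq:law}. In the stated equality case, $\ell\equiv0$ and $\phi(0+)=0$, so $i=0$.

For HIGS every frequency is regular and falls under (C), with $\kappa=0$, $\kappa'=k_2$ and $\tau=2\arctan(k_2\omega/\omega_h)$. Thus
\begin{equation}\label{eq:higs}
H_\omega(s)=k_2(1-\tau/\pi)+(\omega_h/s)\,q(s/\omega).
\end{equation}
By \eqref{eq:q}, for $\nu>0$ we have $\re H_\omega(j\nu)\ge k_2(1-\tau/\pi)>0$ and $\im H_\omega(j\nu)\le0$. The first bound extends to the right half-plane, so $1/H_\omega$ is bounded there and $H_\omega$ is outer. The DF $D(\nu)=H_\nu(j\nu)$ lies in the same quadrant, so $\re R_\omega>0$. Finally, $D$ is smooth, $D(0+)=k_2$, and $\nu D(\nu)\to\omega_h(4/\pi-j)$ as $\nu\to\infty$. This gives Assumption~\ref{as}.
\end{proof}

The proof of \eqref{eq:law} used only \eqref{eq:diag} and the analytic properties of $H_\omega$. These hold far beyond FHIGS if the weak tone is replaced by weak noise. Fix $\varrho>0$. Let $\mathcal X$ be the space of continuous $e:(-\infty,0]\to\ree$ with $e^{\varrho t}e(t)\to0$ as $t\to-\infty$, with norm $\sup e^{\varrho t}|e(t)|$.

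\begin{proposition}\label{pr:gen}
Consider a time-invariant element with $x(0)=f(e)$, where $f:\mathcal X\to\ree$ is Lipschitz and positively homogeneous. Apply $\sin(\omega t+\psi)+\varepsilon n(t)$, where $n$ is a centred Gaussian process with covariance $e^{-|t-t'|}$, independent of $\psi$. The cross-spectrum of $x$ and $\varepsilon n$, divided by the spectrum of $\varepsilon n$, extends to a real holomorphic function $H^\varepsilon$ on $\re s>-\varrho$, bounded uniformly in $\varepsilon$. Every locally uniform limit $H_\omega$ along a sequence $\varepsilon\downarrow0$ satisfies \eqref{eq:diag}. Hence \eqref{eq:law} holds for it, under Assumption~\ref{as} and $\re R_\omega>0$ on $(0,\omega)$.
\end{proposition}

The proof is in the appendix. By Lemma~\ref{lem:comp}, an FHIGS with $\alpha>0$ is such an element for small $\varrho$, and the class is closed under series and parallel connection. Connecting several such elements therefore does not avoid \eqref{eq:law}.

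\section{The least gain loss for a given lead}\label{sec:cos}
In this section we optimize over all filters and sectors. An FHIGS has \emph{high-frequency lead} $\theta\in(0,\pi/2)$ if
\begin{equation}\label{eq:lead}
D(\omega)/M(j\omega)\to e^{j\theta}\qquad(\omega\to\infty)
\end{equation}
for a real rational $M$. It is \emph{non-inverting} if $\re(N(\omega,\nu,\varepsilon)/M(j\nu))\ge0$ for all $\omega,\varepsilon$ and all sufficiently large $\nu$. HIGS has $\theta=\arctan(4/\pi)$. Its worst-case retained gain is zero, because \eqref{eq:higs} tends to $0$ as $\omega\to\infty$.

\begin{theorem}\label{th:cos}
Let $\theta\in(0,\pi/2)$.
\begin{enumerate}[(a)]
\item For every FHIGS satisfying \eqref{eq:lead}, there are a real number $c\le\cos\theta$ and two-tone inputs with $\omega_n>\nu_n\to\infty$ such that
\[
N(\omega_n,\nu_n,\varepsilon_n)/M(j\nu_n)\to c.
\]
\item Let $\delta>0$, and let $F$ be real, rational, stable and strictly proper, without imaginary-axis zeros. There are an FHIGS and a positive multiple $M$ of $F$ such that, for all $\omega,\nu,\varepsilon>0$,
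\[
D(\nu)=e^{j\theta}M(j\nu),\quad\re\frac{N(\omega,\nu,\varepsilon)}{M(j\nu)}\ge\cos\theta-\delta.
\]
\end{enumerate}
Consequently, over all non-inverting FHIGS with high-frequency lead $\theta$,
\[
\sup\ \inf_{\omega,\nu,\varepsilon}\frac{|N(\omega,\nu,\varepsilon)|}{|D(\nu)|}=\cos\theta,
\]
where the infimum omits zeros of $D$.
\end{theorem}

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{th:cos}(a)]
A finite limit at infinity of a real rational function is real. So \eqref{eq:lead} excludes the linear cases, and all large $\omega$ are regular. By Theorem~\ref{th:weak},
\[
\Phi:=D(\omega)/F_2(j\omega)=\bar\kappa+(g-\kappa)\,q(j+a).
\]
The sector condition makes $\Phi$ bounded. Choose frequencies $\Omega_n\to\infty$ along which $\Phi$, $\bar\kappa$, $\kappa$ and $\beta$ converge, and mark the limits by a star. We claim that $d=\Phi_*-\bar\kappa_*$ satisfies
\begin{equation}\label{eq:claim}
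d=0,\quad\text{or}\quad\im d\ne0\ \text{ and }\ \re d\cdot\im d\ge0.
\end{equation}

If $g$ has a finite limit, that limit is real. Then $d$ is a real multiple of $\beta_*-\sin\beta_*+j(1-\cos\beta_*)$ with $\beta_*\in[0,\pi]$, and \eqref{eq:claim} holds.

Otherwise $|g|\to\infty$ and $jg/|g|$ tends to some $\iota\in\{\pm1,\pm j\}$. By \eqref{eq:beta}, $\beta\to0$, so $q(j+a)=(j+a)\beta^2(1+O(\beta))/(2\pi)$. Hence $d$ is a nonnegative multiple of $\iota$, and \eqref{eq:beta} gives
\[
|\Phi-\bar\kappa|\le(1+O(\beta))\,(\Delta/\pi)\sin\tau.
\]
If $\iota=\pm j$, then \eqref{eq:claim} holds. If $\iota=\pm1$, then $\dot b_\kappa(\sigma)=0$ and \eqref{eq:bdot} force $\sin\sigma\to0$. Hence $\sin\tau\to0$ and $d=0$. This proves the claim.

For fixed $\nu$, \eqref{eq:H} gives $H_{\Omega_n}(j\nu)\to\bar\kappa_*F_2(j\nu)$. If $\Phi_*=0$, then $d$ is real, so $\bar\kappa_*=0$ by \eqref{eq:claim}, and we put $c=0$. If $\Phi_*\ne0$, then $F_2/M$ tends to $\mu=e^{j\theta}/\Phi_*$, which must be real, and we put $c=\mu\bar\kappa_*$. In this case $e^{j\theta}-c=\mu d$ has positive imaginary part, so $\cos\theta-c\ge0$ by \eqref{eq:claim}.

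In both cases $\bar\kappa_*F_2(j\nu)/M(j\nu)\to c$ as $\nu\to\infty$. It remains to take $\nu_n$ large, then $\omega_n$ far enough along the sequence $(\Omega_i)$, and then $\varepsilon_n$ small.
\end{proof}

\subsection{A design that approaches the bound}
We take the switching filter to be the desired linear characteristic $F$, for example $1/(s+\omega_0)$, and set
\begin{equation}\label{eq:fam}
\alpha=0,\qquad F_2=F,\qquad\omega_hF_1=s\,(k_2+G)\,F.
\end{equation}
Here $G$ is stable and proper, with $G(j\omega)=|G|e^{j\varphi}\ne0$ and $\varphi\in[0,\pi/2)$. Then $g=k_2+G(j\omega)$, every frequency is regular, and $\dot b_{k_2}=-|G|\cos(t+\varphi)$. So case (B) applies, with
\begin{gather}
\sigma=\pi/2-\varphi,\qquad|G|(1-\cos\beta)=\Delta\sin(\sigma+\beta),\label{eq:fam2}\\
\frac{H_\omega(s)}{F(s)}=k_1+\frac{\Delta(\sigma+\beta)}{\pi}+G(s)\,q(s/\omega).\label{eq:fam3}
\end{gather}

For Theorem~\ref{th:cos}(b), $G$ is constant. Pick $\beta\in(0,\pi/2)$, put $r=1-\cos\beta$, and choose
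\begin{equation}\label{eq:des}
\begin{gathered}
G=(1-r)/r,\qquad k_1=k_0-\tfrac12,\qquad k_2=k_0+\tfrac12,\\
k_0=\frac{\cos\beta}{\pi}\Big(\cot\theta-\frac{\beta-\sin\beta}{r}\Big)-\frac\beta\pi.
\end{gathered}
\end{equation}
The following uniform estimate is proved in the appendix.

\begin{lemma}\label{lem:unif}
For the design \eqref{eq:fam}, \eqref{eq:des},
\[
\liminf_{\beta\downarrow0}\ \inf_{\omega,\nu,\varepsilon}\Big(\re\frac{N(\omega,\nu,\varepsilon)}{F(j\nu)}-k_0\Big)\ge0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:cos}(b)]
We have $\sigma=\pi/2$, and the chosen $\beta$ is the only solution of \eqref{eq:fam2} in $[0,\pi/2]$. By \eqref{eq:q}, \eqref{eq:diag} and \eqref{eq:fam3},
\[
\frac{D(\nu)}{F(j\nu)}=\frac{\cos\beta}{\pi}(\cot\theta+j)=\mu e^{j\theta},\qquad\mu=\frac{\cos\beta}{\pi\sin\theta}.
\]
Put $M=\mu F$. Since $k_0/\mu\to\cos\theta$ as $\beta\downarrow0$, Lemma~\ref{lem:unif} gives the claim for small $\beta$.
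\end{proof}

\begin{remark}
With constant $G$, the map $v_2\mapsto x$ is rate-independent. It is a continuous form of Reid's hysteretic damper $x=k_0v_2+\frac12|v_2|\operatorname{sign}\dot v_2$, and such models are known in structural mechanics \cite{Reid,Muravskii}. What is new here is the uniform two-tone bound and its optimality among FHIGS. For small $\theta$ the design has $k_1>0$, which the sector definition in \cite{Chu} allows.
\end{remark}

\section{Removing gain loss on a finite band}\label{sec:band}
Relation \eqref{eq:law} leaves open the possibility of paying with $\Lambda_+$ alone. In this section we show that FHIGS can do so, to any accuracy, for weak tones on a finite band.

\begin{theorem}\label{th:band}
Let $\theta\in(0,\pi/2)$, $\delta>0$, and let $J\subset(0,\infty)$ be compact. Let $F$ be as in Theorem~\ref{th:cos}(b), and also minimum-phase with $F(0)>0$. There is an FHIGS such that, for all $\omega,\nu\in J$, Assumption~\ref{as} holds and
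\begin{gather*}
|D(\omega)/F(j\omega)-e^{j\theta}|<\delta,\qquad|\Theta(\omega)-\theta|<\delta,\\
\Big|R_\omega(\nu)-1-j\tan\theta\,\big((\nu/\omega)^{1+2\theta/\pi}-1\big)\Big|<\delta.
\end{gather*}
In particular, $|R_\omega(\nu)|\ge\re R_\omega(\nu)>1-\delta$.
\end{theorem}

\begin{proof}
Use \eqref{eq:fam} with the sector given by
\[
\Delta=\frac{\pi\tan\theta}{\cos\theta},\qquad k_1+\Delta\Big(\frac12-\frac\theta\pi\Big)=\frac1{\cos\theta}.
\]
Put $p=|G(j\omega)|^{-1/2}$. The second equation in \eqref{eq:fam2} reads $\sqrt2\sin(\beta/2)=p\sqrt{\Delta\sin(\sigma+\beta)}$. Let $\varphi$ range over a compact subset of $[0,\pi/2)$. By the implicit function theorem, $\beta$ is a smooth function of $(p,\varphi)$ near $p=0$, with $\beta^2/p^2\to2\Delta\cos\varphi$. Hence $\Phi=D/F$ is smooth in $(p,\varphi)$ up to $p=0$, where it equals
\[
\Phi_0(\varphi)=k_1+\Delta\Big(\frac12-\frac\varphi\pi\Big)+\frac{\Delta}{\pi}\,je^{j\varphi}\cos\varphi.
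\]
Note that $\im\Phi_0>0$, $\re\Phi_0(0)>0$ and $\Phi_0(\theta)=e^{j\theta}$.

Let $m=2\theta/\pi$. We approximate $s^m$ by interlaced poles and zeros, as in \cite{Oustaloup}:
\[
P_n(s)=\prod_{i=-n^2}^{n^2}\frac{s+e^{i/n}}{s+e^{(i+m)/n}},\qquad G=\frac{nP_n}{P_n(0)}.
\]
We have $\log P_n(s)=-\int_{E_n}dt/(s+t)$, where $E_n$ is the union of the intervals $[e^{i/n},e^{(i+m)/n}]$. The indicator of $E_n$ tends weak-$*$ to $m$. So $P_n(s)/P_n(1)\to s^m$ locally uniformly off $(-\infty,0]$. Also,
\[
0\le\varphi=\int_{E_n}\frac{\omega\,dt}{t^2+\omega^2}\le\theta+\frac1n,
\]
because in the variable $\log t$ the integrand has integral $\pi/2$ and total variation $1$. Finally, $|G(j\omega)|\ge n$ for all $\omega$.

It follows that, for large $n$, $\im\Phi>0$ and $\log|\Phi|$ is bounded on $(0,\infty)$, uniformly in $n$. Moreover $\re\Phi(0+)>0$, and $\Phi\to e^{j\theta}$ in $C^1$ on compact frequency sets. Thus Assumption~\ref{as} holds and $\cB[|\Phi|]\to0$ uniformly on $J$. Since $\cB[|F|]=\arg F$, we get $\Theta=\Arg\Phi-\cB[|\Phi|]\to\theta$.

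Lastly, $q(j\lambda)=j\lambda\beta^2/(2\pi)+O(\beta^3)$ for bounded $\lambda$. So \eqref{eq:fam3} gives, uniformly on $J\times J$,
\[
\frac{H_\omega(j\nu)}{F(j\nu)}\to\frac1{\cos\theta}+je^{j\theta}\tan\theta\,(\nu/\omega)^{1+m}.
\]
Dividing by $\Phi(\nu)\to e^{j\theta}$ completes the proof.
\end{proof}

\section{Numerical examples}\label{sec:ex}
We evaluate the formulas for $\theta=\arctan(4/\pi)\approx51.85^\circ$ and tones one decade apart, the ratio used in \cite{Chu}.

\subsection{What HIGS pays}
As $\omega\to\infty$, \eqref{eq:higs} gives $R_\omega(\lambda\omega)\to\lambda U(j\lambda)/U(j)$, where
\[
U(z)=\frac2\pi+\frac1z-\frac{1-e^{-\pi z}}{\pi z^2}.
\]
A weak tone one decade below the strong one retains $0.136$ of its gain. A weak tone one decade above it is amplified $4.0$ times. Numerical quadrature gives $\Lambda_-\approx33.7^\circ$. So about two thirds of the phase advantage is paid by gain loss, and the remaining $18^\circ$ by amplification.

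\subsection{A nearly optimal FHIGS}
With $\beta=0.1$, the design \eqref{eq:des} has $k_1\approx-0.294$, $k_2\approx0.706$ and $G\approx199$. By \eqref{eq:q} and \eqref{eq:fam3}, every weak tone retains at least $\bar\kappa/\mu\approx0.591$ of its gain, against the optimum $\cos\theta\approx0.618$. At the two frequency ratios above, $|R_\omega|$ is $0.597$ and $7.9$. The lower gain loss thus comes with more amplification of fast tones, as Theorem~\ref{th:bode} predicts. This amplification is bounded for each $\beta$, but its supremum grows like $1/\beta$.

\section{Conclusion}\label{sec:con}
The phase lead and the gain loss of FHIGS are governed by one stable transfer function, the weak-tone response. It yields a gain-phase relation that HIGS meets with equality. Without inverting tones, rational filters cannot keep the worst-case retained gain above $\cos\theta$ when a lead $\theta$ persists at high frequency. A low-pass switching filter approaches this value for all two-tone inputs, without knowledge of their frequencies. On a finite band, the loss of weak tones can be exchanged for amplification. The optimum under a prescribed bound on amplification, and the consequences for closed-loop performance, remain open.

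\appendix

\subsection{Proof of Theorem~\ref{th:weak}}
The function $q$ is entire, is bounded on $\re z\ge0$, and vanishes at $0$. This zero cancels the factor $1/(s+\alpha)$ in $L$, which gives the analytic properties.

Use the normalization of Section~\ref{sec:weak}. A second tone changes the barriers to $b_k^\varepsilon=b_k+\varepsilon c_k$, where $c_k$ is \eqref{eq:bar} evaluated for that tone. By Lemma~\ref{lem:comp}, $y^\varepsilon-y=O(\varepsilon)$ on $[0,\pi]$, uniformly in the phases. We claim that, for $t\in(0,\pi)\setminus\{\tau\}$,
\begin{equation}\label{eq:der}
\lim_{\varepsilon\downarrow0}\frac{y^\varepsilon(t)-y(t)}{\varepsilon}=
\begin{cases}c_\kappa(\min\{t,\sigma\}),&t<\tau,\\ c_{\kappa'}(t),&t>\tau.\end{cases}
\end{equation}

Let $t>\tau$. On a short interval ending at $t$, $b^\varepsilon_{\kappa'}$ moves inward with speed bounded below. There $y^\varepsilon$ is within $O(\varepsilon)$ of this barrier and away from the other one. So $y^\varepsilon(t)=b^\varepsilon_{\kappa'}(t)$ for small $\varepsilon$.

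Let $t<\tau$, and let $t_\varepsilon=O(\varepsilon)$ be the perturbed zero of $v_2$ near $0$. In case (A), the running maximum of $b^\varepsilon_{k_1}$ from $t_\varepsilon$ does not exceed $b^\varepsilon_{k_2}$ up to time $t$. Near $t_\varepsilon$ this holds because $b^\varepsilon_{k_2}$ is increasing, and elsewhere because the inequality is strict at $\varepsilon=0$. Hence $y^\varepsilon(t)=\max_{[t_\varepsilon,t]}b^\varepsilon_{k_1}$. At $\varepsilon=0$ the unique maximizer is $\min\{t,\sigma\}>0$, which gives \eqref{eq:der}. Case (B) is symmetric.

In case (C), $\dot b_\kappa(0)=0$ gives
\begin{equation}\label{eq:exp}
y^\varepsilon(t_\varepsilon)=b^\varepsilon_\kappa(t_\varepsilon)=b_\kappa(0)+\varepsilon c_\kappa(0)+O(\varepsilon^2).
\end{equation}
Also, $\min_{[t_\varepsilon,t]}b^\varepsilon_{k_2}\le y^\varepsilon(t)\le\max_{[t_\varepsilon,t]}b^\varepsilon_{k_1}$. If $\dot b_{k_1}(0)<0$, the maximum is attained at $t_\varepsilon$. If $\dot b_{k_1}(0)=0$, then $\kappa=k_1$ and $0$ is a nondegenerate local maximum of $b_{k_1}$, so the maximizer is $O(\varepsilon)$. Either way the maximum has the expansion \eqref{eq:exp}. The same holds for the minimum, and \eqref{eq:der} follows.

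Return to the original time scale and write $e_\psi=\sin(\omega t+\psi)$. For almost every $\psi$, \eqref{eq:der} shows that the derivative of $x(0)$ at $e_\psi$ along tones is a linear functional $m_\psi$. Its value on $e^{st}$, $s=j\nu$, depends on the position $t'\in(0,\pi)$ of time $0$ in the half-period. The value is $\kappa F_2(s)$ for $t'<\sigma$, it is $\kappa'F_2(s)$ for $t'>\tau$, and in between it is
\[
\kappa F_2(s)+\big(L(s)-\kappa F_2(s)\big)\big(1-e^{-(s+\alpha)(t'-\sigma)/\omega}\big).
\]
Averaging over $t'$ gives $\E\,m_\psi(e^{j\nu t})=H_\omega(j\nu)$. Dominated convergence then gives $N\to H_\omega(j\nu)$.

Finally, let $X(\psi)$ be $x(0)$ for the input $e_\psi$. This function is Lipschitz and periodic. Homogeneity gives $m_\psi(e_\psi)=X(\psi)$. Since $e_\psi+\varepsilon e_{\psi+\pi/2}=\sqrt{1+\varepsilon^2}\,e_{\psi+\arctan\varepsilon}$, we also have $m_\psi(e_{\psi+\pi/2})=X'(\psi)$ almost everywhere. Now $e^{j\omega t}=e^{-j\psi}(e_{\psi+\pi/2}+je_\psi)$, and integration by parts gives
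\begin{equation}\label{eq:parts}
H_\omega(j\omega)=\E\big[e^{-j\psi}(X'+jX)\big]=2j\E\big[Xe^{-j\psi}\big].
\end{equation}
The right side is $D(\omega)$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:gen}}
Let $C$ be the Lipschitz constant of $f$, and put $f_\varepsilon(e)=\E f(e+\varepsilon n)$. Note that $n\in\mathcal X$ almost surely and $\E\|n\|<\infty$. For a finite sum $Z=\sum c_in(t_i)$ with $t_i\in\ree$, let $h(t)=\E[Zn(t)]$. By the Cameron--Martin formula, the derivative of $f_\varepsilon$ at $e$ along $h$ is $\E[f(e+\varepsilon n)Z]/\varepsilon$.

These directions $h$ are dense in $\mathcal X$. Indeed, a finite measure that annihilates all translates of $e^{-|t|}$ is zero, because the Fourier transform of $e^{-|t|}$ has no zeros. Since $f_\varepsilon$ is $C$-Lipschitz, it therefore has a G\^ateaux derivative $m_\psi$ at $e_\psi$, of norm at most $C$.

The average of $m_\psi$ over $\psi$ is a real measure $\mu_\varepsilon$ on $(-\infty,0]$ with $\int e^{-\varrho t}\,d|\mu_\varepsilon|\le C$, and
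\[
\E[x(0)n(t')]=\varepsilon\int e^{-|t-t'|}\,d\mu_\varepsilon(t).
\]
So $H^\varepsilon(s)=\int e^{st}\,d\mu_\varepsilon(t)$, which is holomorphic and bounded by $C$ on $\re s>-\varrho$.

Put $X_\varepsilon(\psi)=f_\varepsilon(e_\psi)$. Then $X_\varepsilon'=m_\psi(e_{\psi+\pi/2})$ and $|X_\varepsilon-f(e_\psi)|\le C\varepsilon\E\|n\|$. By homogeneity, for $d>0$,
\[
|f((1+d)e+\varepsilon n)-(1+d)f(e+\varepsilon n)|\le Cd\varepsilon\|n\|.
\]
Hence $|m_\psi(e_\psi)-X_\varepsilon|\le C\varepsilon\E\|n\|$. The computation \eqref{eq:parts} now gives $|H^\varepsilon(j\omega)-D(\omega)|\le3C\varepsilon\E\|n\|$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:unif}}
\emph{Step 1: normalization.} Write $v=v_2$. Here $g=k_1+1/r$ is constant and we may take $w=gv$. Then $z=r(gv-x)$ is a play between the smaller and the larger of $v$ and $(1-r)v$. Put
\[
h=x(0)-k_0v(0)=\frac{v(0)-z(0)}{r}-\frac{v(0)}2,
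\]
so that $|h|\le|v(0)|/2$. The map $v\mapsto h$ is homogeneous and invariant under scaling of time. We may therefore assume
\[
v(t)=\cos(t+\psi)+\epsilon\cos(\lambda t+\chi),\quad0<\epsilon\le1,\ \lambda>0.
\]
The quantity to be bounded is $\Gamma_1=2\E[h\cos\psi]$ for the stronger tone, and $\Gamma_2=(2/\epsilon)\E[h\cos\chi]$ for the weaker one. It suffices to prove $\liminf\Gamma_i\ge0$ along every sequence of parameters with $r\to0$, $\epsilon$ convergent and $\lambda$ arbitrary.

Call $T>0$ \emph{sufficient} if $|v(0)-v(-T)|>4r$. Since $|v|\le2$, the barrier intervals at $0$ and $-T$ are then disjoint, and Lemma~\ref{lem:comp} applies on $[-T,0]$.

Put $p=r^{3/4}$. Suppose that one tone has amplitude bounded below and advances by the angle $p$ in time $T$. Its contribution to $v(0)-v(-T)$ is then the sine of a uniform phase times a factor of order $p\gg r$, and it is independent of the other contribution. So $T$ is sufficient with probability tending to one, uniformly in the other tone.

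\emph{Step 2: antisymmetry.} Let $T$ be sufficient for $v$, and let $\tilde v$ be another signal, with associated $\tilde z$ and $\tilde h$. The play $z-(1-r/2)v(0)$ has value $-rh$ at time $0$, and its barriers are
\[
(1-r/2)(v(t)-v(0))\pm r|v(t)|/2.
\]
Compare it with the negative of the corresponding play for $\tilde v$. With suprema over $[-T,0]$, Lemma~\ref{lem:comp} gives
\begin{equation}\label{eq:anti}
|h+\tilde h|\le\frac{\sup|v+\tilde v-v(0)-\tilde v(0)|}{r}+\frac{\sup|v-\tilde v|}{2}.
\end{equation}

Suppose first that $\lim\epsilon>0$. Give $\tilde v$ the phases $(-\psi,-\chi)$ and take $T=p/\max\{1,\lambda\}$. The right side of \eqref{eq:anti} is at most $2p^2/r+2p\to0$, so $\E|h+\tilde h|\to0$. This change of phases preserves their law, $\cos\psi$ and $\cos\chi$. Hence $\Gamma_1,\Gamma_2\to0$.

From now on let $\epsilon\to0$. Give $\tilde v$ the phases $(-\psi,\chi+\pi)$ and take $T=p$. The right side of \eqref{eq:anti} is at most $p^2/r+p+\epsilon$. Hence
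\begin{equation}\label{eq:even}
\E[h\,f_0(\psi)]\to0\quad\text{for every bounded even }f_0.
\end{equation}
This holds uniformly when the weaker amplitude ranges over $[0,\epsilon]$. In particular $\Gamma_1\to0$. It remains to treat $\Gamma_2$, where the factor $1/\epsilon$ requires a finer argument.

\emph{Step 3: comparison of derivatives.} Regard $h$ as a function of the complex amplitudes $Ae^{j\psi}$ and $\rho e^{j\chi}$ of the two tones. It is homogeneous and, by Lemma~\ref{lem:comp}, Lipschitz. So it is differentiable almost everywhere on $\{A=1\}$. Let $\partial_1,\partial_2$ be the derivatives with respect to the real parts of these amplitudes. They correspond to adding $\cos t$ and $\cos\lambda t$ to $v$.

Let $\langle\cdot\rangle$ denote the mean at $A=1$ over $\psi$ and over the disc $\rho\le\epsilon$. The divergence theorem gives $\Gamma_2=\langle\partial_2h\rangle$. Let $T_*$ be the infimum of the sufficient times. Then, almost everywhere,
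\begin{equation}\label{eq:two}
\partial_2h\ge-\tfrac12,\qquad\partial_2h\ge\partial_1h-T_*^2/(2r).
\end{equation}
For the first bound, adding $d\cos\lambda t$ with $d>0$ raises the barriers, and hence $z(0)$, by at most $d$. For the second, a sufficient $T$ remains sufficient for $v+d\cos t$ when $d$ is small, and on $[-T,0]$
\[
v+d\cos\lambda t\le v+d\cos t+dT^2/2.
\]
Apply Lemma~\ref{lem:comp}, let $d\downarrow0$, and let $T\downarrow T_*$ through sufficient times.

\emph{Step 4: averaging.} Fix a small $\eta>0$. Let $W$ be the union of the four arcs on which $|\sin\psi|\ge2\eta$ and $|\cos\psi|\ge2\eta$. Let $f(\psi)\in[0,1]$ be smooth, even and supported in $W$. By \eqref{eq:two},
\begin{equation}\label{eq:fin}
\Gamma_2\ge\langle f\partial_1h\rangle-\frac{\langle fT_*^2\rangle}{2r}-\frac{\langle1-f\rangle}{2}.
\end{equation}
At $A=1$, homogeneity gives $\partial_1h=\cos\psi\,(h-\rho\,\partial_\rho h)-\sin\psi\,\partial_\psi h$. Integrating by parts in $\rho$ and $\psi$ yields
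\begin{multline*}
\langle f\partial_1h\rangle=\big\langle\big(3f\cos\psi+(f\sin\psi)'\big)h\big\rangle\\
-2\,\E[hf\cos\psi]\big|_{\rho=\epsilon}.
\end{multline*}
Both weights are even in $\psi$, so this tends to $0$ by \eqref{eq:even}.

For $\psi\in W$ and $0<T\le\eta$, the function $\cos\psi-\cos(\psi-T)$ and its $\psi$-derivative both have modulus at least $\eta T$. The bound on the function shows that, far enough along the sequence, $T_*\le\bar T:=(2\epsilon+5r)/\eta$ on $W$. The bound on the derivative shows that, for each fixed weaker tone,
\[
\Pr\{\psi\in W,\ T_*>T\}\le\frac{4}{2\pi}\cdot\frac{8r}{\eta T}\le\frac{6r}{\eta T}.
\]
Therefore
\[
\langle fT_*^2\rangle\le\int_0^{\bar T}2T\,\frac{6r}{\eta T}\,dT=\frac{12r\bar T}{\eta}=o(r).
\]
Now \eqref{eq:fin} gives $\liminf\Gamma_2\ge-\langle1-f\rangle/2$. The choice of $\eta$ and $f$ makes $\langle1-f\rangle$ arbitrarily small, so $\liminf\Gamma_2\ge0$.\hfill$\square$

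\end{document}
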